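# A short convergence proof for a modulus-based spectral gradient projection method for the horizontal linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the global convergence theorem of Lin, Zhang and Xie for the horizontal linear complementarity problem (HLCP) with matrices $A$ and $B$. Suppose that $B-A$ is invertible, that $(B-A)^{-1}A$ is positive semidefinite, and that at least one of the two safeguard parameters of their method is positive. Then the method converges to a solution from every starting point, provided that a solution exists. A change of variable removes the spectral parameter from the line search and yields a lower bound for the length of each step in terms of the current residual. The proof needs no upper bound for the search directions, no boundedness of the trial points, and no argument by contradiction. Examples show that solvability and a positive safeguard, both used tacitly in the original proof, cannot be omitted.

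**Keywords:** horizontal linear complementarity problem; spectral gradient projection; monotone equation; Fejér monotonicity; global convergence

**Mathematics Subject Classification:** 65H10, 65K15, 90C33

## 1. Introduction

Let $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The horizontal linear complementarity problem (HLCP) asks for vectors $x,y\in\mathbb R^n$ with

$$Ax-By=q,\qquad x\ge 0,\qquad y\ge 0,\qquad \langle x,y\rangle=0. \tag{1.1}$$

We use the Euclidean inner product and norm and the induced matrix norm, and we write $|z|$ for the componentwise absolute value.

Complementarity problems model equilibria in engineering and economics [1]. Mezzadri and Galligani [2] rewrote (1.1) as an equation involving $|z|$ and solved it by matrix splitting. When this equation is monotone, the hyperplane projection technique of Solodov and Svaiter [3] applies. Zhang and Zhou [4] combined that technique with spectral step sizes, and Yu et al. [5] developed a multivariate version for absolute value equations. Adopting a line search based on that of Amini and Kamandi [6], Lin et al. [7] obtained the modulus-based modified multivariate spectral gradient projection method (M-MMSGP). Their main result [7, Theorem 4.2] is its global convergence.

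The proof in [7] has five stages. In the notation of Section 3, they are:

1. lower and upper bounds for the direction $d^k$;
2. termination of the line search, by contradiction;
3. the projection inequality of [3], followed by boundedness of $z^k$, $F(z^k)$, $d^k$, $v^k$ and $F(v^k)$ in turn;
4. the limit $\theta_k\|d^k\|\to0$;
5. a case distinction, with a second contradiction obtained by passing to the limit in a rejected line search test.

Related methods have been analyzed in general frameworks, for example by Ou and Li [8]. The global convergence proof of Jin et al. [9] follows essentially the route above. For their rate estimates they also use a uniform lower bound on $\theta_k$ [9, Lemma 4.3], which depends on both direction bounds. Kimiaei et al. [10] obtained convergence and residual rates for Lipschitz equations by enforcing two-sided direction bounds through rescaling. The work closest to ours in form is that of Wang and Xia [11]. They derived convergence for monotone absolute value equations from one decrease inequality, but for a different method, designed to avoid the line search.

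In this paper we prove the theorem of [7] for the unchanged algorithm from two inequalities. If $F(z)=0$ is the equation equivalent to (1.1) and $z^*$ is any solution, then

$$\|z^{k+1}-z^k\|\ge c\,\frac{\|F(z^k)\|^2}{1+\|F(z^k)\|},\qquad \|z^{k+1}-z^k\|^2\le\|z^k-z^*\|^2-\|z^{k+1}-z^*\|^2,$$

where $c>0$ is explicit and independent of the starting point.

The second inequality and the closing cluster point argument are due to [3]. The Lipschitz estimate for backtracking is standard, and comparing the residual at the trial point with the current residual is familiar from extragradient-type methods [11, 12]. The simplification comes from applying these estimates to the product $t$ of the line search parameter and the spectral parameter. In this variable the spectral parameter disappears from the test, and the resulting lower bound for the step is *increasing* in $t$. Only a lower bound for $t$ is therefore needed. The upper direction bound, the boundedness of everything except $z^k$, and stages 2, 4 and 5 all drop out as separate arguments.

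The printed statement of [7, Theorem 4.2] omits two hypotheses that its proof uses. A solution is assumed to exist in [7, (4.1)], and the safeguards are assumed to satisfy $\min\{\alpha_{\min},r\}>0$ in [7, (3.9)]. We keep the first and weaken the second to $\max\{\alpha_{\min},r\}>0$. The statement is false if either of our two conditions is dropped.

Section 2 derives the monotone equation. Section 3 states the algorithm and proves the step estimate, and Section 4 deduces convergence. Section 5 gives the counterexamples, which play no part in the proof. Section 6 concludes.

## 2. The equivalent monotone equation

We work throughout under the matrix hypothesis of [7].

**Assumption 2.1.** *The matrix $B-A$ is invertible, and $M=(B-A)^{-1}A$ satisfies $\langle Mh,h\rangle\ge0$ for all $h\in\mathbb R^n$. Symmetry of $M$ is not required.*

Since $(B-A)^{-1}(B+A)=I+2M$, the mapping considered in [7] is

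$$F(z)=(I+2M)z-|z|-(B-A)^{-1}q. \tag{2.1}$$

The following facts are known [2, 7]. The monotonicity argument below also appears in [11, Proposition 2.1].

**Theorem 2.1.** *Under Assumption 2.1, the solutions of (1.1) are exactly the pairs $(|z|+z,\,|z|-z)$ with $F(z)=0$. Moreover, with $L=\|I+2M\|+1$, all $u,v\in\mathbb R^n$ satisfy*

$$\langle F(u)-F(v),u-v\rangle\ge0,\qquad \|F(u)-F(v)\|\le L\|u-v\|.$$

*Proof.* Nonnegative vectors $x,y$ are orthogonal exactly when $x_iy_i=0$ for all $i$. Such pairs are exactly those of the form $(|z|+z,|z|-z)$, with $z=(x-y)/2$. For these pairs $Ax-By-q=(B-A)F(z)$, which proves the first claim.

Put $h=u-v$ and $e=|u|-|v|$. Then $\|e\|\le\|h\|$ and $F(u)-F(v)=(I+2M)h-e$. This gives the Lipschitz bound, and also $\langle F(u)-F(v),h\rangle\ge\|h\|^2-\langle e,h\rangle\ge0$. □

## 3. Algorithm

We restate [7, Algorithm 3.1]. Its spectral vector has equal entries by definition [7, (3.4)], so we write it as a scalar.

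**Algorithm 3.1 (M-MMSGP).**

**Step 0.** Choose $z^0\in\mathbb R^n$, $\varepsilon\ge0$, $\sigma,\beta\in(0,1)$ and $r,\alpha_{\min}\in[0,1]$. Put $\alpha_0=1$ and $k=0$.

**Step 1.** Stop if $\|F(z^k)\|\le\varepsilon$.

**Step 2.** Put $d^k=-\alpha_kF(z^k)$ and $\gamma_k=\|F(z^k)\|/(1+\|F(z^k)\|)$.

**Step 3.** Let $\theta_k$ be the first of the numbers $\theta=1,\beta,\beta^2,\dots$ for which

$$-\langle F(z^k+\theta d^k),d^k\rangle\ge\sigma\gamma_k\theta\|d^k\|^2, \tag{3.1}$$

and put $v^k=z^k+\theta_kd^k$.

**Step 4.** Put

$$z^{k+1}=z^k-\lambda_kF(v^k),\qquad \lambda_k=\frac{\langle F(v^k),z^k-v^k\rangle}{\|F(v^k)\|^2}. \tag{3.2}$$

**Step 5.** With $s^k=z^{k+1}-z^k$, put

$$\alpha_{k+1}=\max\left\{\alpha_{\min},\ r+\frac{\langle F(z^{k+1})-F(z^k),s^k\rangle}{\|s^k\|^2}\right\}. \tag{3.3}$$

Replace $k$ by $k+1$ and go to Step 1.

One computation shows both that an iteration can be carried out and that its step is long enough.

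**Lemma 3.1.** *Let Assumption 2.1 hold, and suppose that $F(z^k)\ne0$ and $\alpha_k\ge a>0$. Put*

$$\tau=\min\left\{a,\frac{\beta}{L+\sigma}\right\},\qquad c=\frac{\sigma\tau^2}{1+L\tau}.$$

*Then Steps 2–5 are well defined, $\lambda_k>0$, and*

$$\|z^{k+1}-z^k\|\ge c\,\frac{\|F(z^k)\|^2}{1+\|F(z^k)\|}. \tag{3.4}$$

*Proof.* Write $g=F(z^k)$, $t=\theta\alpha_k$ and $w=F(z^k-tg)$. After division by $\alpha_k$, the test (3.1) reads

$$\langle w,g\rangle\ge\sigma\gamma_kt\|g\|^2. \tag{3.5}$$

The Lipschitz bound $\|w-g\|\le Lt\|g\|$ gives

$$\langle w,g\rangle\ge(1-Lt)\|g\|^2,\qquad \|w\|\le(1+Lt)\|g\|. \tag{3.6}$$

Since $\gamma_k<1$, the first inequality shows that (3.5) holds whenever $t\le1/(L+\sigma)$. Hence the line search stops. The accepted $t$ is either $\alpha_k$ or $\beta$ times a rejected value, so $t\ge\tau$.

For this $t$, (3.5) gives $w\ne0$ and $\lambda_k=t\langle w,g\rangle/\|w\|^2>0$. By (3.5) and (3.6),

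$$\|z^{k+1}-z^k\|=\frac{t\langle w,g\rangle}{\|w\|}\ge\frac{\sigma t^2}{1+Lt}\,\gamma_k\|g\|\ge c\,\gamma_k\|g\|,$$

because $t^2/(1+Lt)$ is increasing for $t>0$. This is (3.4). In particular $s^k\neq0$, so (3.3) is defined. □

## 4. Convergence analysis

We first reprove the projection inequality of Solodov and Svaiter [3].

**Lemma 4.1.** *Under the hypotheses of Lemma 3.1, every zero $z^*$ of $F$ satisfies*

$$\|z^k-z^*\|^2\ge\|z^{k+1}-z^*\|^2+\|z^{k+1}-z^k\|^2. \tag{4.1}$$

*Proof.* By (3.2), $\langle F(v^k),z^{k+1}-v^k\rangle=0$. Therefore

$$\langle z^k-z^{k+1},z^{k+1}-z^*\rangle=\lambda_k\langle F(v^k)-F(z^*),v^k-z^*\rangle\ge0.$$

Expanding $\|(z^k-z^{k+1})+(z^{k+1}-z^*)\|^2$ gives (4.1). □

The main theorem follows by combining the two lemmas.

**Theorem 4.1.** *Let Assumption 2.1 hold, and let $\max\{\alpha_{\min},r\}>0$ and $\varepsilon=0$. Then Algorithm 3.1 is well defined for every $z^0$.*

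*If (1.1) is solvable, the algorithm either stops at a zero $\bar z$ of $F$ or generates a sequence converging to a zero $\bar z$ of $F$. In both cases $(|\bar z|+\bar z,\,|\bar z|-\bar z)$ solves (1.1).*

*Proof.* Take $a=\max\{\alpha_{\min},r\}\in(0,1]$. Then $\alpha_0\ge a$, and (3.3) gives $\alpha_{k+1}\ge a$ because $F$ is monotone. By induction, Lemma 3.1 applies at every iteration until the algorithm stops. It stops only at a zero of $F$, so we may assume that the sequence is infinite.

If (1.1) is solvable, then $F$ has a zero $z^*$ by Theorem 2.1. By (4.1), the numbers $\|z^k-z^*\|^2$ decrease to a limit, so $\{z^k\}$ is bounded and $\|z^{k+1}-z^k\|\to0$. Now (3.4) gives $F(z^k)\to0$.

Let $\bar z$ be a cluster point of $\{z^k\}$. By continuity, $F(\bar z)=0$. Hence (4.1) applies to $\bar z$, and $\|z^k-\bar z\|$ is nonincreasing. It tends to zero along a subsequence, so $z^k\to\bar z$. The last assertion follows from Theorem 2.1. □

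**Remark 4.1.** The same inequalities bound the number of iterations. Keep the hypotheses of Theorem 4.1, including solvability, but take $\varepsilon>0$. By (3.4) and (4.1), each completed iteration lowers $\|z^k-z^*\|^2$ by at least $c^2\varepsilon^4/(1+\varepsilon)^2$. The algorithm therefore stops after at most

$$\frac{(1+\varepsilon)^2\,\|z^0-z^*\|^2}{c^2\varepsilon^4}$$

iterations.

**Remark 4.2.** Formula (3.3) was used only to obtain $\alpha_k\ge a$. The proof thus applies to every monotone Lipschitz mapping on $\mathbb R^n$ that has a zero, and to any scalars $\alpha_k$ with $\inf_k\alpha_k>0$, even unbounded ones.

## 5. Examples

We show that neither solvability nor the condition $\max\{\alpha_{\min},r\}>0$ can be removed from Theorem 4.1. In both examples, $\sigma,\beta\in(0,1)$ are arbitrary and $\varepsilon=0$.

**Example 5.1.** Let $n=1$, $A=0$ and $B=1$. Then Assumption 2.1 holds and $F(z)=z-|z|-q$. For $q=1$ we have $F\le-1$, so there is no zero to which the iterates could converge.

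For $q=-1$, the point $-1/2$ is a zero. However, the choice $\alpha_{\min}=r=0$, $z^0=2$ gives $z^1=1$, $\alpha_1=0$ and $z^2=z^1$. The quotient in (3.3) is then undefined.

The next example shows that, without a safeguard, convergence to a solution can fail even when every iteration is defined.

**Example 5.2.** Let $\alpha_{\min}=r=0$ and

$$N=\frac1{10}\begin{pmatrix}1&1\\-1&0\end{pmatrix},\quad A=\frac N2,\quad B=I+\frac N2,\quad z^*=\begin{pmatrix}30\\30\end{pmatrix},\quad q=Nz^*,\quad z^0=\begin{pmatrix}20\\50\end{pmatrix}.$$

Assumption 2.1 holds because $B-A=I$ and $\langle Nh,h\rangle=h_1^2/10$. Also $\|N\|\le1/5$, and $F(z)=N(z-z^*)$ for $z\ge0$. In particular, $F(z^*)=0$.

Write $g=F(z^k)$ and $p=g_1/g_2$. We claim that, for every $k$,

$$\|z^k-z^*\|\le25,\qquad g_2\ge1,\qquad 0<\alpha_k\le p\le1. \tag{5.1}$$

This holds for $k=0$, where $g=(1,1)^T$. Suppose that it holds for $k$. Lemmas 3.1 and 4.1, with $a=\alpha_k$, show that the iteration is defined and that $\|z^{k+1}-z^*\|\le25$. Since $t=\theta_k\alpha_k\le p\le 1$ and $\|g\|\le5$, we also have $\|v^k-z^*\|\le30$. Thus $z^k,v^k,z^{k+1}\ge0$, and

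$$w:=F(v^k)=g-tNg,\qquad g^+:=F(z^{k+1})=g-\lambda_kNw.$$

From $0<t\le p\le1$ we obtain

$$0.8\,g_1\le w_1\le g_1,\qquad g_2\le w_2\le1.1\,g_2,\qquad 0<\lambda_k\le \frac{t\|g\|}{\|w\|}\le2p.$$

Hence $g_1/2\le g_1^+\le g_1$ and $g_2\le g_2^+\le2g_2$. Since $s^k=-\lambda_kw$, it follows that

$$0<\alpha_{k+1}=\frac{w_1^2}{10\|w\|^2}\le\frac{p^2}{10}\le\frac p4\le\frac{g_1^+}{g_2^+}\le1.$$

This proves (5.1) for $k+1$. The algorithm therefore runs forever with $\|F(z^k)\|\ge1$, although the HLCP is solvable.

## 6. Conclusions

For a solvable HLCP satisfying Assumption 2.1, and with one positive safeguard, the global convergence of M-MMSGP follows from the step estimate (3.4) and the classical projection inequality (4.1). The step estimate concerns a single iteration and uses only Lipschitz continuity and a lower bound for the spectral parameter. The same two inequalities give an explicit iteration bound, which we do not claim to be sharp.
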